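# Device-to-Device Private Caching with Arbitrary Placement and Non-Colluding Users: A Sharp Threshold at Half a File

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Device-to-Device (D2D) private caching model of Wan, Sun, Ji, Tuninetti and Caire, $K$ users with caches of size $M$ jointly hold $N$ uniformly random files. They exchange one round of short queries and then serve each other's demands without learning them. For $N>K$ and $M<2N/K$, order optimality was known only under uncoded placement and user collusion. This paper drops both assumptions and shows that the optimal load has a sharp threshold in the total cache redundancy $\Delta=KM-N$. For every fixed $K$, the load grows linearly in $N$ if $\Delta<1/2$, and it is at most $5K\sqrt N$ if $\Delta\ge 1/2$. The best previous scheme needed $\Delta=K-1$ for a sublinear load. Below the threshold and as $N\to\infty$, the load is of order $N(1-2\Delta)/(1+K\Delta)$, with upper and lower bounds within a factor of $12$ for all $K$ and asymptotically equal for $K=2$. When users may collude, the redundancy needed for a sublinear load lies between $\lfloor K^2/4\rfloor/K$ and $K-1$, so collusion can raise the load by an unbounded factor for every $K\ge3$. The converse bounds hold for nonlinear codes. They exploit the fact that a user can compute what it would have transmitted for any other demand of its own.

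## I. Introduction

Coded caching [2] uses storage at the receivers to make one transmission useful to many of them. In its D2D version [3] there is no server, and the caches are the only source of content. Demand privacy is then especially costly, because a user must supply pieces of files whose identity it may not learn. Broadcasting the whole library is always private. The basic question is how much storage is needed before something essentially better becomes possible.

### A. Brief review of private caching models

*1) Shared-link networks.* Demand privacy was formulated by Wan and Caire [4]. Gurjarpadhye et al. [5] showed that it costs only a constant factor in load and solved the two-user case. Further exact regimes appear in [6]. Yan and Tuninetti [7] treated colluding users who also know the library, and introduced cached linear combinations that act as privacy keys.

*2) D2D networks.* A model with a trusted coordinating server was proposed in [8]. We study the model of Wan, Sun, Ji, Tuninetti and Caire [1], which has no server. Their Scheme A is order optimal unless $N>K$ and $M<2N/K$. In that regime it is order optimal among schemes with uncoded placement that resist collusion.

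Remarks in [1] show that the restriction to uncoded placement matters. Scheme C of [1], adapted from [7], has load at most $K-1$ at $KM=N+K-1$. No converse in [1] accounts for privacy under coded placement, and finding one is posed there as an open problem.

### B. Contributions

We measure memory by the redundancy $\Delta=KM-N$, the total storage in excess of one copy of the library.

a) **The threshold for every $K$** (Theorem 1). Without collusion, a load sublinear in $N$ is achievable if and only if $\Delta\ge1/2$. At $\Delta=1/2$ all schemes of [1] have load at least $N/2$, while ours has load $O(K\sqrt N)$.

b) **The load below the threshold** (Theorems 2 and 3). For $N\to\infty$ we determine it within a factor of $12$, uniformly in $K$, and asymptotically exactly for $K=2$. At $M=N/K$ the optimal load is exactly $N$.

c) **The cost of collusion** (Theorem 4). With collusion, the redundancy needed for a sublinear load is linear in $K$, and we determine it within a factor of $4$.

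The proofs use several known ideas. Lemma 2 is the standard converse for secret key agreement [9]. That a party in a non-interactive protocol can vary its own input is familiar in cryptography as the residual function [10]. Secret precoding of files is used in [4], and our queries are built from secret-shared truth tables in the manner of [11], [12]. What is new is the pair of inequalities whose sum locates the threshold, and the code that meets both.

### C. Paper organization

Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse bounds. Section VI concludes, and two proofs are deferred to the Appendices.

### D. Notation convention

We write $[n]=\{1,\dots,n\}$. A subscript $\mathcal S$ selects the components in $\mathcal S$, and a subscript $-j$ omits component $j$. The symbol $\mathbb 1\{\cdot\}$ is an indicator and $\langle\cdot\rangle$ is a linear span. A map is *balanced* if the sizes of its fibers differ by at most one.

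## II. System Model

We use the model of [1], with $K,N\ge2$. The files $F=(F_1,\dots,F_N)$ are independent, each with $B$ uniform bits. The demands $\mathbf d=(d_1,\dots,d_K)$ are uniform on $[N]^K$. User $k$ has local randomness $P_k$. The library, the demands and the $P_k$ are mutually independent.

*Placement Phase.* User $k$ stores $Z_k$, an arbitrary function of $(P_k,F)$.

*Delivery Phase.* First, each user $k$ broadcasts a query $\ell_k$, a function of $(P_k,Z_k,d_k)$. Then it broadcasts $X_k$, a function of $(P_k,Z_k,\ell_1,\dots,\ell_K)$. The lengths of $P_k$ and $\ell_k$ do not grow with $B$.

The *view* of user $k$ is $(P_k,Z_k,d_k,\ell_{[K]},X_{[K]})$. It must determine $F_{d_k}$, and it must satisfy
$$I(\mathbf d_{-k};P_k,Z_k,d_k,\ell_{[K]},X_{[K]})=0. \tag{1}$$
Equivalently, the law of the view given $\mathbf d$ depends only on $d_k$.

A pair $(M,R)$ is achievable if, as $B\to\infty$,
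$$\limsup H(Z_k)/B\le M\ \text{ for all }k,\qquad \limsup\sum_kH(X_k)/B\le R.$$
We denote by $R^\star(\Delta)$ the infimum of the achievable loads at $M=(N+\Delta)/K$, for $0\le\Delta\le(K-1)N$.

*Colluding Users.* We write $R^\star_{\rm c}(\Delta)$ for the optimal load when the joint view of every nonempty set $\mathcal S$ of users must be independent of the demands outside $\mathcal S$.

Both functions are non-increasing, and they are convex by memory sharing. Broadcasting disjoint caches gives $R^\star(0)\le R^\star_{\rm c}(0)\le N$.

## III. Main Results

### A. Non-colluding users

**Theorem 1 (Threshold).** For all $K,N\ge2$,
$$R^\star(\Delta)\ge\frac{N(1-2\Delta)}{2(1+K\Delta)}-K-1\qquad\text{if }\Delta\le\tfrac12, \tag{2}$$
$$R^\star(\Delta)\le5K\sqrt N\qquad\text{if }\Delta\ge\tfrac12. \tag{3}$$
In particular, for fixed $K$ and $\Delta$, we have $R^\star(\Delta)=o(N)$ if and only if $\Delta\ge1/2$.

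**Theorem 2 (Order optimality below the threshold).** For fixed $K\ge2$ and $\Delta\in[0,1/2)$,
$$\frac12\cdot\frac{1-2\Delta}{1+K\Delta}\le\liminf_{N\to\infty}\frac{R^\star(\Delta)}N\le\limsup_{N\to\infty}\frac{R^\star(\Delta)}N\le6\cdot\frac{1-2\Delta}{1+K\Delta}.$$

**Theorem 3 (Minimum memory, and two users).** For all $K,N\ge2$,
$$R^\star(\Delta)\ge N(1-K\Delta)-(K-1)\Delta, \tag{4}$$
and hence $R^\star(0)=N$. For $K=2$,
$$N(1-2\Delta)-\Delta\le R^\star(\Delta)\le N(1-2\Delta)+10\sqrt N\qquad\text{if }\Delta\le\tfrac12, \tag{5}$$
$$R^\star(\Delta)=1-\Delta/N\qquad\text{if }\Delta\ge1. \tag{6}$$

### B. Colluding users

**Theorem 4 (Converse under collusion).** For $N\ge\lfloor K/2\rfloor$,
$$R^\star_{\rm c}(\Delta)\ge N\Big(1-\frac{K\Delta}{\lfloor K^2/4\rfloor}\Big)-\Delta. \tag{7}$$

Scheme C of [1] gives $R^\star_{\rm c}(K-1)\le K-1$. Together with (3) and (7), this yields the following.

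**Corollary 1.** The infimum of the $\Delta$ with $R^\star_{\rm c}(\Delta)=o(N)$ lies between $\lfloor K^2/4\rfloor/K$ and $K-1$. For fixed $K\ge3$, the ratio $R^\star_{\rm c}(1/2)/R^\star(1/2)$ is $\Omega(\sqrt N)$.

**Remark 1 (Scope of the schemes).** Our schemes have zero error and satisfy (1) exactly. They keep the composition of the caches and signals secret, by using a few library bits as a hidden seed. The placement is therefore nonlinear, and the overhead is large, though independent of $B$. The schemes rely on the fact that (1) does not give the library to the user. They are not private in the stronger sense of [7], and Remark 3 shows that this is unavoidable.

**Remark 2 (Role of the single query round).** If a second round of short queries is allowed, load $\min(N,K)$ is achievable already at $\Delta=0$ (Appendix B). By (4), one round requires load $N$ there. The threshold is thus a property of the two-step delivery of [1].

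## IV. Achievable Schemes

### A. From subspaces to private schemes

A *template* consists of a space $\mathcal V=\mathcal F_1\oplus\dots\oplus\mathcal F_N$ over $\mathbb F_q$, where $q$ is a power of two and $\dim\mathcal F_n=L$, together with subspaces $\mathcal X_k^{\mathbf d}\subseteq\mathcal Z_k\subseteq\mathcal V$. It has parameters $(M,R)$ if $\dim\mathcal Z_k\le ML$ and $\sum_k\dim\mathcal X_k^{\mathbf d}\le RL$. For all $j$ and $\mathbf d$ we require the following.

- **(T1)** $\mathcal F_{d_j}\subseteq\mathcal Z_j+\sum_l\mathcal X_l^{\mathbf d}\ne\mathcal V$.
- **(T2)** Up to isomorphism, the tuple
$$\Gamma_j(\mathbf d)=\Big(\mathcal Z_j,\ \mathcal F_{d_j},\ (\mathcal X_l^{\mathbf d})_{l\ne j},\ (\mathcal X_j^{(n,\mathbf d_{-j})})_{n\in[N]}\Big)$$
depends only on $d_j$.

Here $(n,\mathbf d_{-j})$ is $\mathbf d$ with $d_j$ replaced by $n$. Two tuples are isomorphic if a linear bijection between their spans maps each entry onto the corresponding entry.

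**Lemma 1.** If a template with parameters $(M,R)$ exists, then $R^\star(KM-N)\le R$.

The proof is in Appendix A.

### B. Example

Take $K=2$ and group the files into classes. A file $n$ of class $x$ is the sum of a share $(\alpha_{1,n},\beta_{1,x})$ held by user 1 and a share $(\beta_{2,x},\alpha_{2,n})$ held by user 2. The *pads* $\beta$ depend only on the class. Both users hold a key $c$.

If user 2 wants a file of class $x$, user 1 sends $\alpha_{1,n}+c$ for all $n$ in that class, together with $\beta_{1,x}+c$. For every other class $x'$ it sends the pad $\beta_{1,x'}$.

Now consider user 1's share of its own demanded file $n$. Its transmission contains exactly one dimension of that share in either case. This is $\alpha_{1,n}-\beta_{1,x}$ if the two demands are in the same class, and the pad otherwise. With secret bases the two cases look alike, and with $\sqrt N$ classes the load is $O(\sqrt N)$.

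The general scheme has two kinds of blocks. Block $0$ extends this example, and it uses many key symbols when many demands fall in the same class. The other blocks use one key symbol for each demanded class. With one block of each kind, the total is $K$ symbols for every demand vector, which is half a file.

### C. Description of the scheme

Let $r=\lceil\sqrt N\rceil$, $p\ge1$ and $m\ge2$. Fix balanced maps $h_0:[N]\to[r]$ and $h:[N]\to[m]$, and write $h(\mathbf d)=\{h(d_k):k\in[K]\}$, and likewise for $h_0$. Let $\rho$ be a multiple of $K$ such that
$$\rho\ge K-|h_0(\mathbf d)|+p\,|h(\mathbf d)|\qquad\text{for all }\mathbf d. \tag{8}$$
Put $A=2(K-1)r+(K+1)pm+2pK+\rho$, and
$$\Delta_0=\frac{\rho}{K(p+1)},\qquad R_0=\frac{K(2r+pm+p)+p\lceil N/m\rceil}{p+1}.$$

**Proposition 1.** If $A+Kr\le N$ and $(N+\Delta_0)/K+R_0<N$, then $R^\star(\Delta_0)\le R_0$.

We prove this by constructing a template with $L=K(p+1)$, over a sufficiently large field of characteristic two.

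*Placement Phase.* Let $\mathcal V$ have basis $\alpha^b_{l,n}$, indexed by a block $b\in\{0,\dots,p\}$, a user $l$ and a file $n$. Block $0$ uses the classes of $h_0$. Blocks $b\ge1$ use those of $h_b=h$.

For each user $l$, take an $[N,A]$ Reed–Solomon code inside $\langle\alpha^0_{l,n}:n\in[N]\rangle$. Divide a basis of this code into

- pads $\beta^b_{l,x,i}$, one for each block $b$, class $x$ of that block, and user $i\ne l$;
- key symbols $c_{l,s}$ for $s\in[\rho]$;
- $(K-1)r+2pm+2pK$ spare symbols.

Assign $\rho/K$ of the indices $s$ to each user. If $s$ is assigned to $l$, redefine $c_{l,s}=-\sum_{l'\ne l}c_{l',s}$. Let $\mathcal Z_l$ be spanned by all $\alpha^b_{l,n}$ and all $c_{l,s}$. Then $\dim\mathcal Z_l=N(p+1)+\rho/K$, so the redundancy is $\Delta_0$.

For $y\in\mathbb F_q^\rho$, call $c_l(y)=\sum_sy_sc_{l,s}$ a *key*. Call the $\alpha$'s, pads and spares *plain symbols*. The construction has two properties.

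- **(P1)** In $\mathcal Z_l$, the following are jointly linearly independent: the pads, the spares, the key symbols, all $\alpha^b_{l,n}$ with $b\ge1$, and any $Kr$ of the $\alpha^0_{l,n}$. This holds because the code has distance $N-A+1>Kr$, and the redefined key symbols are independent modulo the $\alpha$'s of user $l$.
- **(P2)** The tuples $(z_l)\in\prod_l\mathcal Z_l$ with $\sum_lz_l=0$ are exactly the tuples $(c_l(y))_l$. Indeed, these tuples sum to zero, and both spaces have dimension $\rho$.

*File Construction.* The share $\mathbf f_l^b(n)\in\mathcal Z_l^K$ has $l$-th entry $\alpha^b_{l,n}$ and $i$-th entry $\beta^b_{l,h_b(n),i}$ for $i\ne l$. Let $\mathcal F_n$ be spanned by the entries of $\sum_l\mathbf f^b_l(n)$ over all $b$.

If all pads are scaled by $\theta$, the determinant of these $NL$ entries in the basis $\alpha$ is a polynomial in $\theta$ with constant term $1$. We scale by a nonzero $\theta$ that is not a root. Then $\mathcal V=\bigoplus_n\mathcal F_n$.

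*Choice of Keys.* Choose vectors $y_k$ for $k\in[K]$, and $y_{b,x}$ for $b\in[p]$ and $x\in[m]$, in $\mathbb F_q^\rho$ with the following property.

- **(P3)** For every $\mathbf d$, let $k^*$ denote the first user with $h_0(d_{k^*})=h_0(d_k)$. Then the differences $y_k-y_{k^*}$ with $k\ne k^*$, together with the $y_{b,x}$ with $x\in h(\mathbf d)$, are linearly independent.

By (8), each list has at most $\rho$ members, and they are formally independent combinations of the unknown vectors. So for each $\mathbf d$ some maximal minor is a nonzero polynomial. Over a large field, one choice makes all these minors nonzero.

*Delivery Phase.* Before padding, $\mathcal X_j^{\mathbf d}$ is spanned by the following vectors.

In block $0$, for each class $x$, let $\mathcal Q_x=\{k\ne j:h_0(d_k)=x\}$.

- If $\mathcal Q_x\ne\emptyset$, take all entries of $\mathbf f_j^0(n)+\mathbf 1\,c_j(y_k)$, for $n\in h_0^{-1}(x)$ and $k\in\mathcal Q_x$. Here $\mathbf 1$ is the all-one vector.
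- If $\mathcal Q_x=\emptyset$, take $\beta^0_{j,x,i}+c_j(y_j)$ for $i\ne j$.

In block $b\ge1$, for each class $x$, put $c=c_j(y_{b,x})$. Let $\mathcal N_x$ be the set of files of class $x$ demanded by users other than $j$.

- Take $\beta^b_{j,x,i}+\mathbb 1\{h(d_i)=x\}\,c$ for $i\ne j$.
- If $h(d_j)=x$, take $\alpha^b_{j,n}+c$ for all $n\in h^{-1}(x)$.
- If $h(d_j)\ne x$, take $\alpha^b_{j,n}$ for $n\in\mathcal N_x$.

To describe the dependence on $d_j$, pick $n_x\in\mathcal N_x$ whenever $\mathcal N_x\ne\emptyset$, and define three kinds of spaces.

- $\mathcal O$ is spanned by the vectors taken in block $0$, the pad vectors taken in blocks $b\ge1$, and the differences $\alpha^b_{j,n}-\alpha^b_{j,n_x}$ for $b\ge1$ and $n\in\mathcal N_x\setminus\{n_x\}$.
- $\mathcal G_x$ is spanned by the $\alpha^b_{j,n}+c_j(y_{b,x})$ with $b\ge1$, where $n=n_x$ or $n\in h^{-1}(x)\setminus\mathcal N_x$.
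- $\mathcal H_x$ is spanned by the $\alpha^b_{j,n_x}$ with $b\ge1$. It is zero if $\mathcal N_x=\emptyset$.

For every $n\in[N]$, and for any choice of the $n_x$,
$$\mathcal X_j^{(n,\mathbf d_{-j})}=\mathcal O+\mathcal G_{h(n)}+\sum_{x\ne h(n)}\mathcal H_x. \tag{9}$$

The sum $\mathcal U=\mathcal O+\sum_x\mathcal G_x+\sum_x\mathcal H_x$ is direct. To see this, consider one block and one class. Its contribution is spanned by one vector of the form "plain symbol plus key" for each plain symbol involved, together with some pure keys.

- In block $0$, the pure keys are the $c_j(y_k-y_{k'})$ with $k,k'\in\mathcal Q_x$. The whole contribution lies in $\mathcal O$.
- In block $b\ge1$, there is one pure key $c_j(y_{b,x})$ if $\mathcal N_x\ne\emptyset$, and none otherwise. The generators listed for $\mathcal O$, $\mathcal G_x$ and $\mathcal H_x$ have the same span as these vectors and are equal in number.

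Different pairs of block and class involve different plain symbols, and at most $(K-1)r$ of the $\alpha^0_{j,n}$ occur. Directness now follows from (P1) and (P3). The same argument shows that the keys in $\mathcal U$ are spanned by the pure keys just listed.

Finally, we add distinct spare symbols to these spaces, in a way that depends only on $\mathbf d_{-j}$, until
$$\dim\mathcal O=(K-1)(2r+pm)+p(K-2),\qquad\dim\mathcal G_x=p\lceil N/m\rceil,\qquad\dim\mathcal H_x=p. \tag{10}$$
There are enough spares. The space $\mathcal O$ has $(K-1)(r+pm)$ dimensions from pads. It has at most $(K-1)r+p(K-2)$ further dimensions, since each other user adds at most one class or one key in block $0$. The spaces $\mathcal G_x$ need at most $pm+p(K-2)$ spares in total, and the $\mathcal H_x$ need at most $pm$.

We define the transmitted spaces by (9), with the padded summands. They all have the same dimension, which is at most $(p+1)R_0$. Hence the load is at most $R_0$.

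*Decodability.* For a receiver $j$ and any user $l$, define the masked shares
$$\mathbf s^0_l=\mathbf f^0_l(d_j)+\mathbf 1\,c_l(y_j),\qquad \mathbf s^b_l=\mathbf f_l^b(d_j)+\mathbf u\,c_l(y_{b,h(d_j)})\quad(b\ge1),$$
where $\mathbf u$ has entries $u_i=\mathbb 1\{h(d_i)=h(d_j)\}$. The keys cancel in $\sum_l\mathbf s_l^b$, so these sums give a basis of $\mathcal F_{d_j}$. For $l\ne j$, the delivery rule puts all entries of $\mathbf s^b_l$ in $\mathcal X_l^{\mathbf d}$. Together with $(N+\Delta_0)/K+R_0<N$, this proves (T1).

*Privacy.* Let $\mathcal P_l$ be the span of the entries of all the $\mathbf s_l^b$. By (P1), $\dim\mathcal P_l=L$. We verify (T2) in three steps.

*Step 1: the sum $\mathcal Z_j+\sum_{l\ne j}\mathcal X^{\mathbf d}_l$ is direct.* By (P2), a linear relation gives a vector $y$ with $c_l(y)\in\mathcal X_l^{\mathbf d}$ for all $l\ne j$. In blocks $b\ge1$, the delivery rule for one demand vector uses each plain symbol at most once. So the keys in $\mathcal X_l^{\mathbf d}$ come from block $0$ alone.

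Thus, for each $l\ne j$, we have $y=\sum_k\gamma_ky_k$, where $\gamma_l=0$ and $\gamma$ sums to zero over the users of each $h_0$-class. By (P3), a vector $\gamma$ with zero class sums is determined by $y$. Hence $\gamma_l=0$ for all $l\ne j$. This forces $\gamma_j=0$, so $y=0$.

*Step 2: the position of $\mathcal P_j$ in $\mathcal Z_j$.* Choose $n_x=d_j$ if $d_j\in\mathcal N_x$. For $b\ge1$, the $K-1$ pad entries of $\mathbf s_j^b$ lie in $\mathcal O$, and the remaining entry lies in $\mathcal G_{h(d_j)}$. For block $0$, let $x=h_0(d_j)$.

- If $\mathcal Q_x=\emptyset$, the $K-1$ pad entries of $\mathbf s^0_j$ lie in $\mathcal O$. The remaining entry involves the new plain symbol $\alpha^0_{j,d_j}$, so it lies outside $\mathcal U$ by (P1).
- If some $k\in\mathcal Q_x$, the differences of the entries span $K-1$ dimensions in $\mathcal O$. Each entry equals $c_j(y_j-y_k)$ modulo $\mathcal O$, and this key lies outside $\mathcal U$ by (P3).

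In both cases, $\mathcal P_j$ is the direct sum of a subspace of $\mathcal O$ of dimension $(K-1)(p+1)$, a subspace of $\mathcal G_{h(d_j)}$ of dimension $p$, and a line outside $\mathcal U$.

Let $\mathbf d'$ satisfy $d'_j=d_j$, and mark its spaces with primes. By directness of $\mathcal U$, (9) and (10), some automorphism $\phi$ of $\mathcal Z_j$ maps $\mathcal P_j$ onto $\mathcal P_j'$ and maps $\mathcal X_j^{(n,\mathbf d_{-j})}$ onto $\mathcal X_j^{(n,\mathbf d'_{-j})}$ for every $n$.

*Step 3: extension.* In the direct sum of Step 1, the projections $\pi_l:\mathcal F_{d_j}\to\mathcal P_l$ are bijective. Put $g=(\pi_j')^{-1}\phi\,\pi_j$. For $l\ne j$, extend $\pi'_l\,g\,\pi_l^{-1}$ to a bijection $\mathcal X_l^{\mathbf d}\to\mathcal X_l^{\mathbf d'}$. The direct sum of these maps and $\phi$ acts as $g$ on $\mathcal F_{d_j}$. It is therefore an isomorphism from $\Gamma_j(\mathbf d)$ to $\Gamma_j(\mathbf d')$.

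This proves (T2), and Lemma 1 gives Proposition 1. $\square$

### D. Proofs of the upper bounds

*Proof of (3).* If $N<25K^2$, then $R^\star\le N\le5K\sqrt N$. Otherwise take $p=1$, $m=r$, $h=h_0$ and $\rho=K$. Then (8) holds with equality and $\Delta_0=1/2$. Since $\sqrt N\ge5K\ge10$,
$$A+Kr\le K(4r+3)\le5K\sqrt N\le N,\qquad R_0\le2Kr\le2.2K\sqrt N\le0.44N.$$
Proposition 1 applies and gives (3). $\square$

Memory sharing between $\Delta=0$ and $\Delta=1/2$ now gives
$$R^\star(\Delta)\le N(1-2\Delta)+5K\sqrt N\qquad(\Delta\le1/2), \tag{11}$$
which includes the upper bound in (5).

*Proof of the upper bound in Theorem 2.* Let $u=K\Delta$. If $u\le5$, use (11). Otherwise let $m$ be an integer nearest to $u/2$, so that $3\le m<u$. Take $p$ to be a multiple of $K$, and $\rho=K+pm$.

For fixed $p$ and large $N$, Proposition 1 applies with $R_0\le N/m+O(\sqrt N)$. As $p\to\infty$, we have $\Delta_0\to m/K<\Delta$. Sharing memory between $\Delta_0$ and $1/2$, and then letting $p\to\infty$, yields
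$$\limsup_{N\to\infty}\frac{R^\star(\Delta)}N\le\frac{1-2\Delta}{m(1-2m/K)}.$$
Since $K>2u$, the denominator is at least $m(1-m/u)\ge(u^2-1)/(4u)\ge(1+u)/5$. $\square$

## V. New Converse Bounds for Arbitrary Cache Placement

### A. Two lemmas

Fix a scheme achieving $(M,R)$. Let $X_k^{\mathbf d}$ be the signal of user $k$ under demand vector $\mathbf d$. All these signals are defined on the probability space of $(F,P_{[K]})$. Changing one demand at a time in (1) shows that the law of $X^{\mathbf d}=(X_k^{\mathbf d})_k$ does not depend on $\mathbf d$.

We divide all entropies by $B$ and pass to a subsequence along which they converge. From now on, $H$ and $I$ denote these limits. The local randomness and the queries then have entropy zero, so they can be dropped from all functional dependencies. Thus $X_k^{\mathbf d}$ is a function of $Z_k$, and $F_{d_k}$ is a function of $(Z_k,X^{\mathbf d}_{-k})$. In particular $H(Z_{[K]})=N$.

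For $Y=(Y_1,\dots,Y_\nu)$, define
$$\tau(Y|W)=\sum_iH(Y_i|W)-H(Y|W).$$
Then $\tau(Z_1,\dots,Z_K)\le\Delta$, and $I(Z_{\mathcal S};Z_{\mathcal S^c})\le\Delta$ for every $\mathcal S$.

**Lemma 2** (cf. [9]). Let $U_i$ be a function of $(Y_i,W)$, and put $U=(U_1,\dots,U_\nu)$. Then $\tau(Y|U,W)\le\tau(Y|W)$. If, moreover, $G$ is a function of $(Y_i,U,W)$ for every $i$, then
$$(\nu-1)H(G|U,W)\le\tau(Y|W).$$

*Proof.* We have $H(Y_i|U,W)\le H(Y_i|W)-H(U_i|W)$ and $H(Y|U,W)\ge H(Y|W)-\sum_iH(U_i|W)$. This gives the first claim. The second follows from
$$\tau(Y|U,W)=(\nu-1)H(G|U,W)+\tau(Y|G,U,W).\qquad\square$$

**Lemma 3 (Counterfactual transmissions).** Suppose the scheme is private against the set $\mathcal S$. Write demand vectors as $(\mathbf u,\mathbf v)$, where $\mathbf u$ lists the demands of $\mathcal S$. For each $\mathbf u$, the joint law of
$$(F_{u_k})_{k\in\mathcal S},\qquad X_{\mathcal S^c}^{(\mathbf u,\mathbf v)},\qquad\big(X_{\mathcal S}^{(\mathbf u',\mathbf v)}\big)_{\mathbf u'\in[N]^{\mathcal S}}$$
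does not depend on $\mathbf v$.

*Proof.* The queries of $\mathcal S^c$ do not depend on $\mathbf u$. So, from their joint view, the users in $\mathcal S$ can compute their own queries and signals for every $\mathbf u'$. They also receive $X_{\mathcal S^c}^{(\mathbf u,\mathbf v)}$ and decode their files. The displayed tuple is thus a fixed function of a view whose law does not depend on $\mathbf v$. $\square$

### B. One counterfactual: proofs of (4) and Theorem 4

Suppose the scheme is private against all sets of $s$ users, and let $1\le w\le\min(s,K-s,N)$. Fix such a set $\mathcal S$ and a demand vector $(\mathbf u_0,\mathbf v_0)$.

For a set $\mathcal D$ of $w$ files, choose $\mathbf u$ and $\mathbf v$ that each request all of $\mathcal D$. Then $F_{\mathcal D}$ is a function of $(Z_{\mathcal S},X_{\mathcal S^c}^{(\mathbf u,\mathbf v)})$, and also of $(Z_{\mathcal S^c},X_{\mathcal S}^{(\mathbf u_0,\mathbf v)})$. Lemma 2 with $\nu=2$ gives
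$$H\big(F_{\mathcal D}\,\big|\,X_{\mathcal S}^{(\mathbf u_0,\mathbf v)},X_{\mathcal S^c}^{(\mathbf u,\mathbf v)}\big)\le\Delta.$$

By Lemma 3, we may replace $\mathbf v$ by $\mathbf v_0$. Hence the single signal $U=X_{\mathcal S}^{(\mathbf u_0,\mathbf v_0)}$ satisfies $H(F_{\mathcal D}|U,Z_{\mathcal S^c})\le\Delta$ for every $\mathcal D$. Han's inequality gives $H(F|U,Z_{\mathcal S^c})\le N\Delta/w$. Therefore
$$H(U)\ge N-(K-s)M-N\Delta/w=sM-\Delta-N\Delta/w.$$
Averaging over $\mathcal S$,
$$R\ge N\Big(1-\frac{K\Delta}{sw}\Big)-\frac{K-s}s\,\Delta.$$
Taking $s=w=1$ proves (4) and the lower bound in (5). Taking $s=\lceil K/2\rceil$ and $w=\lfloor K/2\rfloor$ proves (7). $\square$

### C. A chain of counterfactuals: proof of (2)

The bound (4) is vacuous for $\Delta\ge1/K$. To reach $\Delta=1/2$, we derive two inequalities in which one unknown entropy appears with opposite signs. We assume $N\ge K$, since (2) is trivial otherwise.

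By Lemma 3, the value $a_n=H(F_n|X^{\mathbf d})$ is the same for all $\mathbf d$ that request file $n$: it equals its value at $(n,\dots,n)$. Lemma 2 with $\nu=K$ gives
$$a_n\le\Delta/(K-1). \tag{12}$$
Let $a$ be the average of the $a_n$.

For a user $j$ and demands $\mathbf v$ of the other users, write $U^x=X_j^{(x,\mathbf v)}$ and $V^x=X_{-j}^{(x,\mathbf v)}$. For $\mathcal T\subseteq[N]$, put
$$e_j(\mathcal T,n)=H\big(F_n\,\big|\,(U^x)_{x\in\mathcal T},V^n\big).$$
By Lemma 3 this does not depend on $\mathbf v$. Let $e(i)$ be its average over $j$, over sets $\mathcal T$ of size $i$, and over $n\notin\mathcal T$.

*A small load forces $e(i)$ to be large.* Fix $\mathbf v$ and a set $\mathcal T$ of size $i$. Each $V^n$ is a function of $Z_{-j}$, so
$$N-(K-1)M\le H(F|Z_{-j})\le iH(X_j)+i+\sum_{n\notin\mathcal T}e_j(\mathcal T,n).$$
Summing over $j$ and averaging over $\mathcal T$ gives
$$KN\,e(i)\ge N-(K-1)\Delta-i(R+K). \tag{13}$$

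*First approach: the other users demand the same file.* Take $\mathbf v=(n,\dots,n)$ and $x\ne n$. The file $F_n$ is a function of $(Z_j,V^n)$ and of $(Z_{-j},U^x)$. Lemma 2 with $W=U^x$ gives
$$e_j(\{x\},n)\le I(Z_j;Z_{-j}|U^x).$$
Under the demand vector $(x,\mathbf v)$, all $K-1$ other users decode $F_n$. Lemma 2 applied to them gives
$$(K-2)a_n\le\tau\big((Z_k)_{k\ne j}\,\big|\,U^x\big).$$
The two right-hand sides add up to $\tau(Z_1,\dots,Z_K|U^x)$, which is at most $\Delta$. Averaging,
$$e(1)+(K-2)a\le\Delta. \tag{14}$$

*Second approach: the other users demand different files.* Let $t\in[K-1]$. Take distinct files $x_0,\dots,x_t$, and let $\mathbf v$ request $x_1,\dots,x_t$. Put $\mathcal T_i=\{x_0,\dots,x_{i-1}\}$ and $W_i=(U^x)_{x\in\mathcal T_i}$.

For $1\le i\le t$, the pair $(F_{x_i},V^{x_i})$ is a function of $(Z_{-j},U^{x_0})$. Hence, for $i<t$,
$$\begin{aligned}e_j(\mathcal T_i,x_i)&=I(F_{x_i};U^{x_i}|W_i,V^{x_i})+H(F_{x_i}|W_{i+1},V^{x_i})\\&\le I(Z_{-j};U^{x_i}|W_i)+a_{x_i}.\end{aligned}$$
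For $i=t$, Lemma 2 gives $e_j(\mathcal T_t,x_t)\le I(Z_{-j};Z_j|W_t)$. By the chain rule, the mutual informations add up to $I(Z_{-j};Z_j|W_1)\le\Delta$. Averaging,
$$\sum_{i=1}^te(i)-(t-1)a\le\Delta. \tag{15}$$

*Combining the bounds.* Suppose first that $2K\Delta>K-1$. Adding (14) to (15) with $t=K-1$ cancels $a$:
$$e(1)+\sum_{i=1}^{K-1}e(i)\le2\Delta.$$
Substituting (13),
$$R+K\ge\frac{2K}{K^2-K+2}\big(N(1-2\Delta)-(K-1)\Delta\big)\ge\frac2KN(1-2\Delta)-1.$$
This implies (2), because $2(1+K\Delta)>K$.

Otherwise take $t=\max(1,\lceil2K\Delta\rceil)\le K-1$. By (12), $(t-1)a\le t\Delta/K$. Then (13) and (15) give
$$t\big(N-(K-1)\Delta\big)-\frac{t(t+1)}2(R+K)\le KN\Delta+tN\Delta.$$
Using $K\Delta\le t/2$, we obtain
$$R+K\ge\frac{N(1-2\Delta)}{t+1}-1.$$
Since $t+1\le2(1+K\Delta)$, this proves (2). The lower bound in Theorem 2 follows. $\square$

**Remark 3.** If privacy is also required against a user who knows the library, the law of $(F,X^{\mathbf d})$ does not depend on $\mathbf d$. Then (12) bounds $H(F_n|X^{\mathbf d})$ for all $n$ at once, and $R\ge N(1-\Delta/(K-1))$.

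## VI. Conclusions

In the D2D private caching model of [1], with arbitrary placement and no collusion, half a file of total redundancy is necessary and sufficient for a load sublinear in $N$, whatever the number of users. Below this threshold we found the order of the load for large libraries.

Three questions remain open. We do not know whether $\sqrt N$ is the true order of the load at the threshold. For $K\ge3$ and $0<\Delta<1/2$, the asymptotic value of $R^\star/N$ is known only within a constant factor. Under collusion, the threshold is located only within a factor of $4$.

## Appendix A: Proof of Lemma 1

We first allow a dealer who makes secret random choices during placement, and then remove it.

*Step 1: Secret bases.* The dealer picks independent uniform ordered bases of every $\mathcal F_n$, every $\mathcal Z_k$ and every $\mathcal X_k^{\mathbf d}$.

Cut the library into segments, each with $L$ field symbols from every file. A segment defines a linear functional $\lambda$ on $\mathcal V$, whose values on the basis of $\mathcal F_n$ are the symbols of $F_n$. For each segment, user $k$ stores the values of $\lambda$ on the basis of $\mathcal Z_k$ and sends its values on the basis of $\mathcal X_k^{\mathbf d}$.

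Let $E_j(\mathbf d)$ be the matrix that expresses the basis of $\mathcal X_j^{\mathbf d}$ in that of $\mathcal Z_j$. Put $\mathbf E_j(\mathbf d_{-j})=(E_j(n,\mathbf d_{-j}))_{n\in[N]}$. Let $D_j(\mathbf d)$ be the lexicographically first decoding matrix of user $j$, which exists by (T1). Let $Y_j$ collect the symbols that user $j$ stores and receives.

List the chosen basis vectors of the entries of $\Gamma_j(\mathbf d)$, and let $\mathcal R$ be the space of linear relations among them. By (T2), the law of $\mathcal R$ depends only on $d_j$. The matrices $\mathbf E_j(\mathbf d_{-j})$ and $D_j(\mathbf d)$ are functions of $\mathcal R$. Given the bases, the values of $\lambda$ on the list are uniform on $\mathcal R^\perp$, independently across segments. Therefore the law of
$$\big(\mathbf E_j(\mathbf d_{-j}),\,D_j(\mathbf d),\,Y_j\big) \tag{16}$$
depends only on $d_j$.

*Step 2: Delivering the matrices.* Identify $[N]$ with $\mathbb Z_N$. The dealer gives user $k$ an independent uniform shift $\mu_k$. For each $j$ it forms two tables:

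- one with entries $\mathbf E_j(\mathbf w-\boldsymbol\mu_{-j})$, indexed by $\mathbf w\in\mathbb Z_N^{[K]\setminus\{j\}}$;
- one with entries $D_j(\mathbf w-\boldsymbol\mu)$, indexed by $\mathbf w\in\mathbb Z_N^K$.

Every entry is split independently into $K$ uniform additive shares, one for each user.

The query of user $k$ consists of $z_k=d_k+\mu_k$ and, for every $j\ne k$, its shares of those entries of the first table of $j$ that have $w_k=z_k$. Thus user $j$ learns $\mathbf E_j(\mathbf d_{-j})$ and can form its signal. To its signal, user $k$ attaches its share of entry $\mathbf z$ of the second table of every $j\ne k$. Thus user $j$ learns $D_j(\mathbf d)$ and decodes.

The vector $\mathbf z$ is uniform and independent of the bases, the library and the demands. User $j$ sees all $K$ shares of exactly the two entries in (16). Of every other entry it misses at least one share, so the shares it sees are uniform. Its view can therefore be generated from $d_j$ and (16) with independent randomness, and (1) holds. The sizes of the tables do not depend on $B$.

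*Step 3: Removing the dealer.* The dealer's choices form a uniform element $\omega$ of a finite set $\Omega$ that does not depend on $B$.

Arrange $NL$ segments as the rows of a square matrix and take its trace. Doing this for $\kappa$ disjoint groups of segments gives a uniform vector $\xi\in\mathbb F_q^\kappa$, which is a function of the library. Fix a map $\sigma:\mathbb F_q^\kappa\to\Omega\cup\{\perp\}$ under which every $\omega$ has $\lfloor q^\kappa/|\Omega|\rfloor$ preimages. Then $\varepsilon=\Pr(\sigma(\xi)=\perp)\le|\Omega|q^{-\kappa}$.

Each cache records whether $\sigma(\xi)=\perp$. If so, the users store disjoint parts of the library and broadcast them, which is private. Otherwise $Z_k$ contains exactly what the dealer would give to user $k$ for $\omega=\sigma(\xi)$. This is a valid placement, since $Z_k$ is a function of $F$. Decoding is correct for every library.

For fixed $\omega$ and $\mathbf d$, the variable $Y_j^{\omega,\mathbf d}$ applies one linear map to every segment. By (T1), the kernel of this map contains a nonzero vector, say with nonzero $i$-th coordinate. Adding multiples of this vector to row $i$ of any group changes that group's trace arbitrarily and leaves $Y_j^{\omega,\mathbf d}$ unchanged. Hence $\xi$ is independent of $Y_j^{\omega,\mathbf d}$, and
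$$\Pr\big(\sigma(\xi)=\omega,\ Y_j^{\omega,\mathbf d}=y\big)=\frac{1-\varepsilon}{|\Omega|}\Pr\big(Y_j^{\omega,\mathbf d}=y\big).$$

The view is a function of $(\omega,\mathbf d,Y_j^{\omega,\mathbf d})$. So, given $\sigma(\xi)\ne\perp$, it has exactly the same law as with the dealer, and (1) holds. The load is at most $R+\varepsilon N$ as $B\to\infty$. Letting $\kappa\to\infty$ completes the proof. $\square$

## Appendix B: Proofs of (6) and Remark 2

*Proof of (6).* For every $n$ we have $H(X_1)\ge H(F_n|Z_2)$, so averaging gives $H(X_1)\ge1-M/N$. The same holds for $X_2$. Thus $R\ge2(1-M/N)=1-\Delta/N$.

For achievability, let $\mathcal F_n$ have basis $\alpha_{l,n,i}$ with $l\in[2]$ and $i\in[N]$. Write $\bar l$ for the other user. User $l$ holds all $\alpha_{l,n,i}$ and the $N$ symbols $\alpha_{\bar l,i,i}$, so $\Delta=1$. If user $\bar l$ demands $n$, let
$$\mathcal X_l=\langle\alpha_{l,n,i}+\alpha_{l,i,i}:i\ne n\rangle.$$
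The load is $1-1/N$. Decoding is immediate, and (T1) holds because $N^2+2N-1<2N^2$.

For every $n$, the space $\mathcal X_l$ has dimension $N-1$ and meets $\langle\alpha_{l,d_l,i}:i\in[N]\rangle$ trivially. So any two choices of $\mathcal X_l$ are related by an automorphism that fixes this subspace and all the $\alpha_{\bar l,\cdot,\cdot}$, and that preserves the span of the $\alpha_{l,\cdot,\cdot}$. Since $\mathcal X_{\bar l}$ depends only on $d_l$, (T2) holds. Lemma 1 and memory sharing with $\Delta=N$ give (6). $\square$

*Proof of Remark 2.* With a second query round, $E_j(\mathbf d)$ can be delivered after $\mathbf z$ is known, in the same way as $D_j(\mathbf d)$. The proof of Lemma 1 then applies with only $\mathcal X_j^{\mathbf d}$ in place of the last family in $\Gamma_j(\mathbf d)$.

The case $N\le K$ is trivial, so let $N>K$ and $L=K$. User $l$ holds the $l$-th symbol of every file. It sends that symbol for a set of $K$ files that contains all the demands, a padding similar to that in [5]. A permutation of the files that fixes $d_j$ gives (T2), and (T1) holds because $N+K(K-1)<NK$. The load is $K$. $\square$

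## References

[1] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the fundamental limits of device-to-device private caching under uncoded cache placement and user collusion," arXiv:1912.09985.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] K. Wan and G. Caire, "On coded caching with private demands," arXiv:1908.10821.

[5] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127.

[6] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242.

[7] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642.

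[8] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "Device-to-device private caching with trusted server," arXiv:1909.12748.

[9] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] S. Halevi, Y. Lindell, and B. Pinkas, "Secure computation on the web: Computing without simultaneous interaction," in *Proc. CRYPTO*, 2011.

[11] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. STOC*, 1994.

[12] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," in *Proc. TCC*, 2013.
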